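# Limits of Self-Feedback Defense in Directed Acyclic Second Order Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $\mathcal H_2$ attacker-defender game of Pirani, Taylor and Sinopoli, a network of second-order agents is protected by self-feedback at $f$ nodes. We show how far this defense extends to directed networks. We consider unweighted acyclic networks with $n$ nodes, one root and degrees at most 12, with gains capped at $k\in[1,\infty]$. Put $\Lambda=\min\{n,\log_2(3+k)\}$. Under absolute velocity feedback, for $f$ up to a small constant fraction of $n$, the logarithm of the worst Stackelberg value is $n\Lambda^{-\Theta(f/n)}$ up to constant factors. Under relative velocity feedback the same upper bound holds, and the value can be $e^{\Omega(n)}$ when $f$ is a small multiple of $n/\log\Lambda$. For both laws and every $\eta\in(0,1)$, defending a sufficiently small constant fraction of the nodes with any common gain can leave a payoff of $\exp(n^{1-\eta})$. For the first law, this happens even on networks where far fewer defense nodes achieve a polynomial payoff by reading nearby agents.

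## I. Introduction

### A. Motivation

Pirani, Taylor and Sinopoli [1] let an attacker inject signals at $f$ nodes of an undirected second-order network, while a defender adds self-feedback at $f$ nodes. They relate optimal placements to centrality measures, stress that the defense needs no high connectivity, and leave directed networks as future work.

Acyclic networks are the natural first case. Their poles are those of the individual agents, so interconnection cannot destabilize them. A directed chain does amplify signals exponentially, but evenly spaced high-gain defenders cut it into short pieces. We ask whether some placement works comparably well on every sparse acyclic network. The answer is no, and we quantify the failure in terms of both the budget and the gain.

### B. Related Work

The closest game to [1] is the $\mathcal H_2$ game for consensus dynamics in [2], which includes directed topologies. Exponential amplification in vehicle strings is well known [3], [4]. Performance and scale fragility of double integrators on digraphs are studied in [5], [6]. We know of no earlier lower bound of order $\exp(n^{1-\eta})$ for acyclic networks that survives an optimized placement of linearly many feedback loops.

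Our combinatorial tools are Valiant's depth reduction [7] and depth-robust graphs, which retain long paths after many deletions [8]–[11]. A long undefended path does not by itself give a large payoff, since other paths, including those through defended nodes, may cancel its contribution. The main analytic task is to rule this out for all admissible gains.

### C. Contributions

For the networks described in the abstract, we prove the following.

- For absolute velocity feedback and $f\le cn$, we determine the worst-case trade-off among size, budget and gain, up to absolute constants in the factor and the exponent (Theorem 1). The lower bound allows a different gain at each node.
- For the same law, we separate self-feedback from feedback that reads a bounded neighborhood (Theorem 2).
- For relative velocity feedback, we show that worst-case exponential amplification ends at budgets of order $n/\log\Lambda$ (Theorem 3). We also treat small linear budgets with a common gain (Theorem 4).

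The proofs are collected in the Appendix.

## II. Graph Theory

All graphs are simple directed acyclic graphs (DAGs). An edge $u\to w$ means that $w$ listens to $u$, and then $A_{wu}=1$. The in-degree of $w$ is $d_w$, and $L=\operatorname{diag}(d_w)-A$. Degree bounds refer to both in- and out-degrees. The number of nodes of a directed path $P$ is $|P|$.

Let $\mathbb G_n$ be the class of DAGs on $n$ nodes with degrees at most 12 and exactly one source, called the *root*. For any nodes $u,z$,

$$\sum_{P:u\to z}\ \prod_{w\in P\setminus\{u\}}\frac1{d_w}\le1,\tag{1}$$

since the sum is the probability that a backward random walk from $z$ visits $u$.

**Lemma 1.** There are constants $c_1,C_1>0$ such that, for all $M$ above an absolute constant and all $0<\epsilon\le c_1$, some DAG on $M$ nodes with degrees at most 2 has the following property. Every set of at most $\epsilon M$ nodes is avoided by a path with at least $c_1M^{1-C_1\epsilon}$ nodes.

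Graphs for the two ends of this range appear in [9], [10]. The intermediate range is posed as a question in [11], so we include a proof. The lemma serves as a tool here, and we claim no priority for it.

A finite gain only attenuates a signal, so we also need a version in which defended nodes can be crossed at a price.

**Lemma 2.** There are constants $c_2\in(0,1]$ and $C_2>0$ with the following property. For large $N$, $2\le\kappa\le N$ and $1\le f\le c_2N$, there is a DAG with at most $N$ nodes and degrees at most 3 in which every set $S$ of at most $f$ nodes admits a path $P$ with

$$|P|-\kappa|P\cap S|\ \ge\ c_2N\kappa^{-C_2f/N}.$$

In particular, if $\kappa=N$ then $P$ avoids $S$.

## III. System Model and Preliminaries

A *defense* is a matrix $K=\operatorname{diag}(k_w)$ of finite nonnegative gains, supported on a set $\mathfrak D$. It is *uniform* if the gains on $\mathfrak D$ are equal, as in [1].

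### A. Attack Model

Let $F$ have columns $\mathbf e_u$ for $u$ in the attacked set $\mathfrak F$. Positions satisfy $\dot x=v+F\zeta_1$. The absolute and relative velocity laws of [1] are

$$\begin{aligned}\text{Law 1:}\quad&\dot v=-Lx-(I+K)v+F\zeta_2,\\ \text{Law 2:}\quad&\dot v=-(L+K)(x+v)+F\zeta_2.\end{aligned}$$

Write $q_w(s)=s^2+h_ws+p_w$ and $\mathcal M(s)=\operatorname{diag}(q_w)-\beta A$, where

$$(h_w,p_w,\beta)=\begin{cases}(1+k_w,\ d_w,\ 1)&\text{for Law 1},\\(d_w+k_w,\ d_w+k_w,\ s+1)&\text{for Law 2}.\end{cases}$$

The transfer functions from $\zeta_{1u}$ and $\zeta_{2u}$ to $v$ are, respectively,

$$\mathcal M^{-1}(A\mathbf e_u-p_u\mathbf e_u)\quad\text{and}\quad s\mathcal M^{-1}\mathbf e_u.\tag{2}$$

Acyclicity gives the finite expansion

$$[\mathcal M^{-1}]_{zu}=\sum_{P:u\to z}\beta^{|P|-1}\prod_{w\in P}\frac1{q_w}.\tag{3}$$

### B. Attacker-Defender Game

The payoff $J_\nu(\mathfrak F,K)\in[0,\infty]$ is the squared $\mathcal H_2$ norm from $(\zeta_1,\zeta_2)$ to $v$ under Law $\nu$.

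**Definition 1 (Worst Stackelberg Value).** For $1\le f\le n$ and $1\le k\le\infty$, let

$$V_\nu(n,f,k)=\max_{\mathcal G\in\mathbb G_n}\ \inf_{\substack{|\mathfrak D|\le f\\ \max_w k_w\le k}}\ \max_{|\mathfrak F|=f}J_\nu(\mathfrak F,K),\qquad \Lambda=\min\{n,\log_2(3+k)\}.$$

The payoff is a sum of nonnegative terms over the attacked nodes. All our lower bounds use only one attacked node.

**Proposition 1.** There is an absolute constant $C$ such that, for $n\ge2$, $1\le f\le n$ and $1\le k<\infty$, every $\mathcal G\in\mathbb G_n$ has a uniform defense of gain $k$ on $f$ nodes with

$$\ln J_\nu\le Cn\Lambda^{-f/(12n)}$$

for both laws and all attacks. Taking gain $2^n$ gives the same bound for $k=\infty$.

**Remark 1.** Connected undirected networks behave much better. For Law 1, the energy $\frac12(x^\top Lx+|v|^2)$ decreases at rate at least $|v|^2$, so $J_1\le\frac12\sum_{u\in\mathfrak F}(d_u+1)$. For Law 2, the resistance formula of [1] gives $J_2\le f(n+1)/2$ for a uniform defense with $k\ge1$. On a directed chain, the estimates in Appendix C show that evenly spaced defenders of large gain achieve $\ln J_\nu=O(n/f+\log n)$.

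## IV. Attacker-Defender Game on $J_1$

### A. Self-Feedback

Proposition 1 cannot be improved except in its constants.

**Theorem 1.** There are absolute constants $c,C>0$ such that, for all large $n$, all $1\le f\le cn$ and all $1\le k\le\infty$,

$$cn\,\Lambda^{-Cf/n}\ \le\ \ln V_1(n,f,k)\ \le\ Cn\,\Lambda^{-f/(12n)}.$$

The network giving the lower bound depends on $n$, $f$ and the cap $k$, but not on the defense. Solving the two inequalities for $k$ gives the following.

**Corollary 1.** Fix $0<\epsilon\le c$ and $0<\delta<c$, and let $f=\lfloor\epsilon n\rfloor$ with $n$ large. The guarantee $V_1\le e^{\delta n}$ requires

$$\log_2(3+k)\ge(c/\delta)^{1/(C\epsilon)},$$

and it holds once $\log_2(3+k)\ge(C/\delta)^{13/\epsilon}$.

Thus even this weak guarantee needs a gain doubly exponential in $1/\epsilon$. With unlimited gain, the worst value is still $\exp(n^{1-\Theta(\epsilon)})$.

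### B. Feedback From a Neighborhood

On some networks, the obstruction comes from the restriction to self-feedback rather than from a shortage of actuators.

**Theorem 2.** For every $\eta\in(0,1)$ there is $\epsilon>0$ such that, for every integer $t\ge1$ and all sufficiently large $n$, some $\mathcal G\in\mathbb G_n$ has both of the following properties.

1. Every defense on at most $\epsilon n$ nodes, with arbitrary gains, admits a single-node attack with $J_1\ge\exp(n^{1-\eta})$.
2. With $K=0$, an additional static position feedback acting on at most $n/t$ nodes achieves $J_1\le C_tn^4$ against every attack. Each of these nodes reads only agents within undirected distance $8t$, with gains at most $3^{4t}$. The constant $C_t$ depends only on $t$.

## V. Attacker-Defender Game on $J_2$

### A. Node-Dependent Gains

Theorem 1 uses a resonance at which all paths have the same phase, whatever the gains. Under Law 2 the gains change the phases. We instead use positivity at a point off the frequency axis and transfer the bound by the maximum principle.

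**Theorem 3.** There is an absolute constant $c>0$ such that, for all large $n$ and all $1\le k\le\infty$,

$$1\le f\le\frac{cn}{\log_2\Lambda}\quad\Longrightarrow\quad\ln V_2(n,f,k)\ge cn.$$

Conversely, $\ln V_2(n,f,k)\le o(n)$ whenever $f\log_2\Lambda/n\to\infty$.

### B. Uniform Gain

**Theorem 4.** For every $\eta\in(0,1)$ there is $\epsilon>0$ such that, for all large $n$, some $\mathcal G\in\mathbb G_n$ has the following property. Every uniform defense on at most $\epsilon n$ nodes, of any gain, admits a single-node attack with $J_2\ge\exp(n^{1-\eta})$.

**Remark 2.** For Law 2 we do not prove the full lower bound of Theorem 1. We also do not know whether Theorem 4 holds for node-dependent gains.

## Appendix

### A. Proof of Lemma 1

We use the following result of Blocki and Cinkoske [11, Theorems 3 and 5]. *Suppose a DAG with $m$ edges retains a path with $d$ nodes after any $e$ edge deletions. Then some DAG with $O(m)$ nodes and constant in-degree retains a path with $d$ nodes after any $e/2$ node deletions.* Replacing each node by a binary in-tree followed by a binary out-tree reduces all degrees to 2. This keeps the size $O(m)$ and preserves the robustness.

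*Construction.* We use a dyadic graph in the spirit of Schnitger [9]. Let $1\le r\le\ell$ be integers, $N=2^\ell$ and $h=\lceil\ell/r\rceil+1$. Take hubs $0,\dots,N$. For each unit interval $x=[i-1,i]$, called a *leaf*, take nodes $x^-,x^+$ joined by $2r$ internally disjoint paths of $h$ edges.

Let $I_0(x)=[0,N]\supset\dots\supset I_\ell(x)=x$ be the dyadic intervals containing $x$. For each $I_i(x)=[a,b]$, add three private two-edge paths

$$a\to x^-,\qquad x^-\to b,\qquad x^+\to b.$$

The graph is acyclic and has at most $18N\ell$ edges.

Delete at most $rN$ edges. Let $\lambda(w)$ be the number of nodes of a longest remaining path ending at $w$. Call a leaf *intact* if one of its $2r$ paths survives. At least half the leaves are intact.

Choose a uniform leaf $X$ and write $I_i=I_i(X)$. If $X$ is intact, let $Y$ be uniform on $\{\lambda(X^-),\dots,\lambda(X^-)+h-1\}$. Otherwise let $Y=\lambda(X^-)$. Since $1\le Y\le\max\lambda$, it suffices to show that $Y$ takes many values.

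*Misses.* The *window* of $[a,b]$ is $W([a,b])=[\lambda(a),\lambda(b))$, which may be empty. Level $i$ is a *miss* if $Y\notin W(I_i)$. A miss requires a deletion in one of the three paths belonging to $(X,i)$. So the expected number of misses is at most $r$.

Call a non-leaf interval $[a,b]$ *regular* if $\lambda(a)\le\lambda(\frac{a+b}2)\le\lambda(b)$. Its window is then the disjoint union of the windows of its halves. All other intervals, including leaves, are *irregular*. An irregular non-leaf has a half with an empty window, which $X$ enters with conditional probability $1/2$. Hence the expected number $\rho$ of irregular levels is at most $2r+1$.

*Entropy.* For $i<\ell$, let $G_i$ be the event that $I_i$ is regular and level $i$ is not a miss. If $G_i$ holds and level $i+1$ is a miss, let $E_i$ be the least $j\ge1$ with $I_{i+j}$ irregular. Otherwise let $E_i=0$.

When $E_i=j>0$, nesting of windows makes all of the levels $i+1,\dots,i+j$ misses. These runs are disjoint for different $i$, since each immediately follows a non-miss. Therefore $\sum_i\mathbb E E_i\le r$.

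The pair $(I_i,Y)$ determines whether $G_i$ holds. On $G_i$, the triple $(I_i,Y,E_i)$ determines $I_{i+1}$. With entropy in natural units, this gives

$$H(I_{i+1}\mid I_i,Y)\le\Pr(G_i^c)+H(E_i\mid I_i).$$

Condition on a value of $I_i$. Let $\pi_j$ be the probability that $E_i=j$, and $a_j$ the probability that $I_{i+j}$ is irregular. If $j\ge1$ and $\pi_j>0$, then $a_j\ge2^{-j}$. Applying $\pi\ln(1/\pi)\le\pi\ln(1/y)+y$ with $y=2^{-j}a_j\ge4^{-j}$ yields

$$\pi_j\ln(1/\pi_j)\le j\pi_j\ln4+2^{-j}a_j.$$

Also $\pi_0\ln(1/\pi_0)\le1-\pi_0\le\sum_jj\pi_j$. Averaging and summing gives $\sum_iH(E_i\mid I_i)\le3r+\rho$. Since $\sum_i\Pr(G_i^c)\le r+\rho$, the chain rule gives

$$H(X\mid Y)\le4r+2\rho\le10r.$$

Write $p$ for probability mass functions. By Markov's inequality, with probability at least $1/4$ the leaf $X$ is intact and $p(X\mid Y)\ge e^{-40r}$. On this event,

$$p(Y)=p(X,Y)/p(X\mid Y)\le e^{40r}/(Nh).$$

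So $Y$ takes at least $Nhe^{-40r}/4\ge N\ell e^{-42r}$ values.

*Parameters.* The cited reduction now gives a DAG with at most $BN\ell$ nodes, for an absolute constant $B$. It retains a path with $N\ell e^{-42r}$ nodes after any $rN/2$ node deletions. Choose $\ell$ maximal with $B\ell2^\ell\le M$, so that $M\le4BN\ell$, and pad with isolated nodes. For $\epsilon\le1/(8B)$, take $r=\lceil8B\epsilon\ell\rceil\le\ell$. Then $\epsilon M\le rN/2$, and $\ell\le\log_2M$ gives the claimed length. ∎

For later use, given $\eta\in(0,1)$, put $\delta_\eta=\min\{c_1,\eta/(4C_1)\}$. For large $M$, Lemma 1 gives a graph that retains a path with at least $M^{1-\eta/2}$ nodes after any $\delta_\eta M$ node deletions. Call it $\mathcal B_\eta(M)$.

### B. Proof of Lemma 2

Let $M=\min\{\lfloor N/3\rfloor,\lceil B\kappa^3\rceil\}$ for a large constant $B$, and let $\epsilon=12f/N$. Take $c_2$ small enough that $\epsilon\le c_1$ and $C_1\epsilon\le1/2$. Put $\theta=c_1M^{1-C_1\epsilon}\ge c_1\sqrt M$.

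A *block* consists of the graph of Lemma 1, a balanced binary out-tree from an entry node to its $M$ nodes, and a balanced binary in-tree from those nodes to an exit. It has at most $3M$ nodes. Connect $b=\lfloor N/(3M)\rfloor\ge N/(6M)$ blocks in series. All degrees are at most 3.

At least half the blocks contain at most $2f/b\le\epsilon M$ nodes of $S$. In each of these, the graph of Lemma 1 has a path with at least $\theta$ nodes that avoids $S$. If $M=\lfloor N/3\rfloor$, then $b=1$ and we take this path.

Otherwise traverse all the blocks, using these long paths where available and a single middle node elsewhere. Each block contributes at most $2\lceil\log_2M\rceil+1$ nodes of $S$. Since $\kappa\le(M/B)^{1/3}$, for large $B$ their total price is at most $c_1\sqrt M/4\le\theta/4$ per block.

In both cases,

$$|P|-\kappa|P\cap S|\ge b\theta/4\ge(c_1/24)NM^{-C_1\epsilon}.$$

Finally, $M\le2B\kappa^3$ gives $M^{-C_1\epsilon}\ge(2B)^{-1/2}\kappa^{-36C_1f/N}$. ∎

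### C. Proof of Proposition 1

We always defend the root. For a non-root node put $T_w=d_w\beta/q_w$. Let $\Gamma\ge1$ be the supremum of $\prod_{w\in P}|T_w(\mathrm i\omega)|$ over real $\omega$ and over possibly empty paths avoiding the root. By (1) and (3), on the imaginary axis,

$$|[\mathcal M^{-1}]_{zu}|\le\Gamma/|q_u|.$$

We have $h_w\ge1$ and $p_w/h_w\le12$ at all nodes, and $p_w\ge1$ away from the root. The standard second-order integrals are

$$\|s/q_w\|_2^2=\frac1{2h_w},\qquad\|p_w/q_w\|_2^2=\frac{p_w}{2h_w},\qquad\|1/q_w\|_2^2=\frac1{2h_wp_w}\quad(p_w>0).\tag{4}$$

So each entry of (2) has norm at most $(12/\sqrt2+\sqrt6)\Gamma\le11\Gamma$, and $J_\nu\le242n^2\Gamma^2$. Since $n\Lambda^{-f/(12n)}\ge n^{11/12}$, it remains to bound $\ln\Gamma$.

*Single nodes.* For Law 1, $|q_w(\mathrm i\omega)|^2\ge(d_w-\omega^2)^2+\omega^2\ge d_w-\frac14$. For Law 2,

$$T_w=\frac{d_w}{d_w+k_w-\mu},\qquad\mu=-\frac{s^2}{s+1}=\frac{\omega^2}{1+\mathrm i\omega}.\tag{5}$$

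Here $\operatorname{Re}\mu<1$ and $|1-\mu|^2=(1-\omega^2+\omega^4)/(1+\omega^2)\ge1/4$. Thus $|T_w|\le4$ for both laws, which settles the case $\Lambda<32$.

Assume $\Lambda\ge32$, so that $k\ge2^{\Lambda-1}$. At a defended node,

$$|T_w|\le12/\sqrt k\le4^{-\Lambda/8}.\tag{6}$$

This holds at all frequencies for Law 2, and at $|\omega|\ge k^{-1/2}$ for Law 1. At the remaining frequencies of Law 1, every node has $|T_w|\le(1-1/k)^{-1}$, so every path product is at most $e^{2n/k}$.

*Placement.* We apply Valiant's argument [7] to short edges only. Choose an integer $\ell$ with $\Lambda/16<2^\ell\le\Lambda/8$, and put $r=\lfloor(f-1)\ell/(12n)\rfloor$. Number the nodes topologically from 0 and cut them into consecutive blocks of size $2^\ell$. Classify each edge inside a block by the highest bit in which its endpoints differ. The $r$ smallest of the $\ell$ classes contain at most $12nr/\ell\le f-1$ edges. Defend their heads and the root, adding arbitrary nodes to reach $f$.

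Along an undefended path inside a block, the label with these $r$ bits erased strictly increases. Such a path therefore has at most $2^{\ell-r}$ nodes. There are at most $2n2^{-\ell}$ blocks, so a path with $b$ defended nodes has at most $b2^\ell+2n2^{-r}$ undefended ones. Wherever (6) holds, its product is at most $4^{2n2^{-r}}$.

Since $k\ge2^r$, this bound also covers the remaining frequencies. Finally, $r\ge f\ell/(12n)-2$ gives $2^{-r}\le6\Lambda^{-f/(12n)}$. ∎

### D. Proof of Theorem 1

All our lower bounds use the following estimate.

**Lemma 3.** Let $u,z$ be non-root nodes with $u\in\mathfrak F$, and let $g(s)=s[\mathcal M^{-1}]_{zu}$. Then $|g(\mathrm i\omega)|^2\le8nJ_\nu$. This holds for $|\omega|\ge1$ under Law 1 and for all real $\omega$ under Law 2.

*Proof.* By (3), $g$ is strictly proper with denominator $\prod_{w\ne\text{root}}q_w$. The roots $s_1,s_2,\dots$ of this polynomial number fewer than $2n$ and lie in the open left half-plane. The strictly proper functions with this denominator have the orthonormal Takenaka–Malmquist basis

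$$\frac{\sqrt{2|\operatorname{Re}s_j|}}{s-s_j}\prod_{l<j}\frac{s+\bar s_l}{s-s_l}.$$

By Cauchy–Schwarz,

$$|g(\mathrm i\omega)|^2\le\|g\|_2^2\sum_j\frac{2|\operatorname{Re}s_j|}{|\mathrm i\omega-s_j|^2}.$$

Non-real roots have real part at most $-1/2$, and real roots under Law 2 are below $-1$. Each such root contributes at most 4. A real root under Law 1 contributes at most 1 when $|\omega|\ge1$. Finally, $\|g\|_2^2\le J_\nu$ by (2). ∎

*The resonant network.* Let $\mathcal B$ be a DAG with at most $n/208$ nodes and degrees at most 3. We build $\mathcal R(\mathcal B)\in\mathbb G_n$ in three steps.

1. Replace each node by a directed path on four nodes, entered at the first and left at the last. Call the result $\mathcal B'$.
2. Replace each node of $\mathcal B'$ by four twins, and each edge by all 16 edges between the corresponding twins. Call the result the *core*.
3. Arrange the remaining nodes in a balanced binary out-tree. Add edges from distinct tree nodes to the core until every core node has in-degree exactly 12.

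There are enough tree nodes, since the core has at most $n/13$ nodes.

Fix a defense. Let $S$ be the set of nodes of $\mathcal B$ that own a defended core node, so $|S|\le|\mathfrak D|$. Given a path $P$ of $\mathcal B$, let $u$ be a twin in the first layer of its first node. Let $z$ be a twin in the last layer of its last node.

At $s=\mathrm i\sqrt{12}$, every core node has $q_w=\mathrm i\sqrt{12}(1+k_w)$. Every path from $u$ to $z$ lies in the core, and its number of nodes is divisible by four. Hence *every term of (3) is positive, whatever the gains.* Keeping only the $4^{4|P|-2}$ paths that lie over $P$ gives

$$[\mathcal M^{-1}]_{zu}\ge\tfrac1{16}(16/9)^{|P|}(1+k)^{-4|P\cap S|}.$$

By Lemma 3, an attack on $u$ therefore yields

$$\ln J_1\ge|P|-6\log_2(3+k)\,|P\cap S|-\ln(2048n).\tag{7}$$

The middle term is absent when $P$ avoids $S$, even if $k=\infty$.

Now take $\mathcal B$ from Lemma 2 with $N=\lfloor n/208\rfloor$ and $\kappa=\min\{N,6\log_2(3+k)\}$. Then $\kappa\le6\Lambda\le\Lambda^4$. If $\kappa=N$, the path of Lemma 2 avoids $S$. So in all cases,

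$$\ln J_1\ge c_2N\Lambda^{-4C_2f/N}-\ln(2048n).$$

For $f\le cn$ with $c$ small, the first term is $\Omega(\sqrt n)$ and absorbs the second. The upper bound is Proposition 1. ∎

### E. Proof of Theorem 2

Let $M=\lfloor n/(208t)\rfloor$. Form $\mathcal B$ from $t$ copies of $\mathcal B_\eta(M)$ by joining each node to its counterpart in the next copy. Take $\mathcal G=\mathcal R(\mathcal B)$ and $\epsilon=\delta_\eta/209$.

For large $n$ we have $\epsilon n\le t\delta_\eta M$, so some copy contains at most $\delta_\eta M$ nodes of $S$. That copy has a path with at least $M^{1-\eta/2}$ nodes avoiding $S$. Then (7) proves part 1.

For part 2 we use a deadbeat construction. The nodes of $\mathcal B'$ form $M$ chains, each with $r=4t$ positions. Every edge outside these chains goes from a position $4i$ to position $4i-3$. When nodes are grouped by position, the adjacency matrix $U$ of $\mathcal B'$ therefore has identity blocks on its first subdiagonal and zero blocks below it.

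Let $E_j$ be the matrix that selects position $j$. For $0\le j<r$, the block row $E_rU^j$ is the identity at position $r-j$ and zero at earlier positions. These block rows together form an invertible matrix. Define

$$\hat U=U-E_1^\top E_rU^r.$$

Then $E_r\hat U^j=E_rU^j$ for $j<r$, and $E_r\hat U^r=0$. Thus $E_rU^j\hat U^r=0$ for all $j<r$, which gives $\hat U^r=0$.

Add the feedback $-\big((E_1^\top E_rU^r)\otimes\mathbf 1_4\mathbf 1_4^\top\big)x_{\rm core}$ to the core accelerations. It acts on $4M\le n/t$ nodes, has range less than $2r$, and has gains at most $3^r$. It replaces $A$ by a matrix $\hat A$ with core block $\hat U\otimes\mathbf 1_4\mathbf 1_4^\top$. The absolute row and column sums of $\hat A$ are bounded in terms of $t$, and the poles are unchanged.

Put $Q=\operatorname{diag}(q_w)$, which is scalar on the core. On the imaginary axis, $|q_w|\ge1/2$ away from the root, and the root row of $\hat A$ is zero. The matrix $Q^{-1}\hat A$ is block triangular. In the maximum row-sum norm:

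- its tree block has norm at most 2 and nilpotency index at most $\log_2n+1$;
- its core block has norm $O_t(1)$ and nilpotency index at most $r$;
- its off-diagonal block has norm at most 24.

Finite Neumann series give $\|(I-Q^{-1}\hat A)^{-1}\|=O_t(n)$. Hence $|[(Q-\hat A)^{-1}]_{zu}|\le O_t(n)/|q_u|$. Formula (2) holds with $\hat A$ in place of $A$, so by (4) every transfer entry has norm $O_t(n)$. There are at most $2n^2$ entries, and so $J_1=O_t(n^4)$. ∎

### F. Proof of Theorem 3

The converse is Proposition 1. For the lower bound, put

$$a=c_2/1728,\qquad m=\lceil5/a\rceil,\qquad N=\lfloor n/(2m)\rfloor,\qquad\kappa=\min\{N,(4/a)\log_2(3+k)\}.$$

Since $\kappa\le4\Lambda/a$, a small enough $c$ ensures $f\le c_2N$ and $\kappa^{-C_2f/N}\ge1/2$. Take the graph of Lemma 2 and replace each node by a directed path on $m$ nodes. Arrange the remaining nodes in a binary out-tree, and feed each source of the expanded graph from its own tree node. The result lies in $\mathbb G_n$.

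Fix a defense, and define $S$ as in Appendix D. Lemma 2 gives a path $P$ with $|P|-\kappa|P\cap S|\ge c_2N/2$. Let $u,z$ be the ends of its expansion, and define

$$R(\mu)=\sum_{P':u\to z}\ \prod_{w\in P'}\frac1{d_w+k_w-\mu}.$$

This function is analytic for $\operatorname{Re}\mu<1$. By (3) and (5), $\mu R(\mu)=-s\,g(s)$, with $g$ as in Lemma 3.

*A large interior value.* At $\mu=a$ all terms are positive. For $y\ge1$ we have $y-a\le(1-a)y^2$, and so $(y-a)^{-1}\ge e^ay^{-2}$. Also $d_w+k_w\le d_w(1+k_w)$. In each group of $m$ nodes, the first has in-degree at most 3 and the others have in-degree 1. Keeping only the expansion of $P$ gives

$$\begin{aligned}\ln R(a)&\ge(ma-2\ln3)|P|-2m\ln(1+k)\,|P\cap S|\\&\ge\frac{ma}2\big(|P|-\kappa|P\cap S|\big)\ \ge\ \frac{c_2an}{12}.\end{aligned}\tag{8}$$

Here we used $mN\ge n/3$. As before, the penalty is absent when $\kappa=N$.

*Transfer to real frequencies.* Consider the cusp

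$$\Omega=\{\xi+\mathrm iy:\ 0\le\xi\le2a,\ \ y^2\le\xi^3/(1-\xi)\}.$$

Its curved sides consist of points $\omega^2/(1+\mathrm i\omega)$ with $|\omega|\le1$. Throughout $\Omega$ we have $y^2\le9a^3$ and $|\mu|\le1$. Using a multiplier of Phragmén–Lindelöf type, let

$$\Phi(\mu)=\mu R(\mu)\exp\big(-8n(\mu-a)^2/a\big).$$

On the curved sides, Lemma 3 gives $|\Phi|\le e^{72na^2}\sqrt{8nJ_2}$. On the side $\xi=2a$, (1) gives $|R|\le(1-2a)^{-n}\le e^{4na}$, so $|\Phi|\le e^{72na^2-4na}\le1$. By the maximum principle,

$$aR(a)\le\max\{1,\ e^{72na^2}\sqrt{8nJ_2}\}.$$

By (8), the left side exceeds 1 for large $n$. Since $72a^2=c_2a/24$, we obtain $\sqrt{8nJ_2}\ge a\,e^{c_2an/24}$. ∎

### G. Proof of Theorem 4

Put $\gamma=\delta_\eta/3$, and choose an integer $m\ge20$ with $4(3e/(\gamma m))^\gamma<1$. Let

$$N=\lfloor n/(2m)\rfloor,\qquad T=N^{1-\eta/2},\qquad\epsilon=\gamma/(3m).$$

For large $n$ we have $n\le3mN$, and so $\epsilon n\le\gamma N$.

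*Construction.* Replace each node of $\mathcal B_\eta(N)$ by a gadget with two inputs. The first input feeds a directed line of $m$ nodes. A merge node listens to the second input and to node number $\sigma$ of this line. It feeds a path of 12 further nodes, the last of which is the output. The *taps* $\sigma\in\{1,\dots,m\}$ are independent and uniform.

The inputs of a gadget are the outputs of its parents. Missing inputs are supplied by distinct non-root nodes of a binary out-tree on the remaining nodes. The network lies in $\mathbb G_n$, has in-degrees at most 2, and has a node set independent of the taps.

We work at $\omega=1$. There $\mu=(1-\mathrm i)/2$, and $\tau=(1-\mu)^{-1}$ has modulus $\sqrt2$. Delete the root row and column from all matrices, and put $R=(L+K-\mu I)^{-1}$.

*One fixed defense.* Let $X,X'$ be the rows of $R$ at the two inputs of a gadget. Call a tap value $\sigma$ *bad* if

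$$\|\tau^\sigma X+X'\|_\infty<\tfrac1{10}\max\{\|X\|_\infty,\|X'\|_\infty\}.$$

Put $b_\sigma=|\tau|^\sigma\|X\|_\infty$. For a bad value, the triangle inequality bounds the maximum by $10b_\sigma/9$, so the left side is less than $b_\sigma/9$. Two bad values $\sigma'<\sigma$ would give

$$(1-2^{-1/2})b_\sigma\le\|(\tau^\sigma-\tau^{\sigma'})X\|_\infty<2b_\sigma/9,$$

which is impossible. So at most one value is bad.

Reveal the taps in topological order. The rows $X,X'$ depend only on earlier taps, so each tap is bad with conditional probability at most $1/m$. The probability of at least $2\gamma N$ bad taps is thus at most $2^Nm^{-2\gamma N}$.

If there are fewer bad taps, some path of at least $T$ gadgets contains neither a defended node nor a bad tap. In each gadget of this path, the output row restricted to columns outside the gadget equals

$$\tau^{12}(2-\mu)^{-1}(\tau^\sigma X+X').$$

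Its norm is at least $4\max\{\|X\|_\infty,\|X'\|_\infty\}$. The first output row has diagonal entry $\tau$. Hence some entry of $R$ has modulus at least $4^{T-1}$.

*A grid of gains.* There are at most $(3em/\gamma)^{\gamma N}$ sets $\mathfrak D$ of size at most $\gamma N$. Restrict $\theta=1/(1+k)$ to the $2^N$ multiples of $2^{-N}$ in $(0,1]$. The total failure probability is at most $4^N(3e/(\gamma m))^{\gamma N}<1$. Fix taps that succeed for all these defenses.

*All gains.* Let $E$ be the diagonal indicator of $\mathfrak D$, let $Z=L-\mu I$, and put

$$W_\theta=(I+kE)^{-1}(Z+kE)=Z-(1-\theta)E(Z-I).$$

In the maximum row-sum norm, $\|Z-I\|\le3$. Moreover $R=W_\theta^{-1}(I+kE)^{-1}$ and $W_\theta^{-1}=I-R(Z-I)$, so

$$\|R\|\le\|W_\theta^{-1}\|\le1+3\|R\|.$$

Suppose that $\|R\|\le2^T$ for some $\mathfrak D$ and $k$. Some grid point $\theta'$ satisfies $\|W_{\theta'}-W_\theta\|\le3\cdot2^{-N}$. For large $N$, a Neumann series gives $\|W_{\theta'}^{-1}\|\le8\cdot2^T<4^{T-1}$, contradicting the choice of taps.

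So for every uniform defense on at most $\epsilon n$ nodes, some entry satisfies $|R_{zu}|\ge2^T/n$. Since $|g(\mathrm i)|=|R_{zu}|/\sqrt2$, Lemma 3 gives $J_2\ge4^T/(16n^3)\ge\exp(n^{1-\eta})$ for large $n$. ∎

## VI. Conclusion

On sparse acyclic networks, optimally placed self-feedback at a small constant fraction of the nodes can leave a nearly exponential attack payoff. For absolute velocity feedback and $f\le cn$, the worst case is $\exp(n\Lambda^{-\Theta(f/n)})$, up to constant factors in the exponent. Two questions remain. One is whether relative velocity feedback obeys the same lower bound throughout this range. The other is whether feedback that reads other agents, applied at a small constant fraction of the nodes, can achieve a polynomial payoff on every network in $\mathbb G_n$.
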